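# Bounding the Causal Impact of Model Updates When Users' Subgroups Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-support models are retrained far more often than they can be tested in randomized controlled trials (RCTs). Recent work bounds the effect of an updated model from an earlier trial. It assumes that users trust a model according to its accuracy on subgroups of patients, and that the analyst knows these subgroups. But the subgroups exist only in users' minds. We determine what it costs to evaluate future models with one trial when the subgroups are only known to lie in some class. For every finite class and every population, we find the minimum number of arms and the minimum number of patients, up to logarithmic factors and a constant factor in the error. A single trial attains both minima by perturbing a model's accuracy with draws from a Gaussian process. If the subgroups are the leaves of an unknown decision tree of fixed depth on $p$ features, about $\sqrt p/\varepsilon$ arms and $p/\varepsilon^3$ patients suffice for error $\varepsilon$, and both are necessary in the worst case. If the subgroups are unrestricted and the covariates are continuous, no finite trial suffices.

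## 1 Introduction

Machine learning (ML) models now advise clinicians and judges, and what matters about such a model is its effect on the people whose cases are decided. An RCT measures this effect for the version under test. By the time the trial ends, that version has often been replaced. A recent line of work therefore asks whether one trial can speak for later models.

The main obstacle is trust. Nercessian et al. (2025) reuse trial records on which the old and new models agree, which presumes that a given prediction always has the same effect. Chen and Oberst (2025) let that effect depend on the model's overall performance, and recommend trialing several models. Zhang et al. (2026) use performance on subgroups, since users learn where a model is reliable. They assume that better performance helps when a prediction is right and hurts when it is wrong, and they derive bounds for an untrialed model.

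However, the last two frameworks require the analyst to name the performance measure to which users respond. Zhang et al. estimate subgroup performance from data, but the subgroups are given. An analyst may stratify by age while radiologists keep a separate mental record for portable x-rays, and the bounds can then fail. It is not clear that these **mental subgroups** can be learned. Trust is unobserved, and its relation to outcomes is an unknown function that may differ for every patient.

We remove the assumption that the subgroups are known, and make the following contributions: (i) We define two geometric complexities of a class of candidate subgroups, and prove that they bound from below the arms and the patients of any trial. With too few arms, the data can be exactly the same under two different sets of subgroups that imply different effects. (ii) We construct one trial that matches both lower bounds up to logarithmic factors, for every finite class and every population. (iii) We give finite-sample confidence intervals for that trial. They fit no outcome model and need no smoothness in the covariates. (iv) We solve the problem explicitly for decision trees, point scores and general rules on a few features.

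Our results are most useful when a trial is still being planned and its arms can be given prescribed accuracies. All proofs are in the Appendix, and Appendix E discusses related areas.

## 2 Setup & Causal Model

**Notation:** For a function $v$ and a set $S$, write $\bar v(S)=\mathbb E[v(X)\mid X\in S]$. We use $|\cdot|$ for cardinality, length and absolute value. For an interval $I$, let $I_\delta$ be $I$ enlarged by $\delta$ on each side.

**Problem Setup:** A patient has covariates $X$ and a true label $Z$, with known joint law $P$. A model is a conditional law $\pi(a\mid x,z)$ for a prediction $\hat Z$ in a finite set $\mathcal Z$. Deterministic functions of $X$ are a special case.

The analyst supplies a finite class $\mathcal H$ of candidate partitions of the covariate space. Each has finitely many cells, all of positive probability. We write $h(x)$ for the cell of $h$ containing $x$, and $\mathcal C$ for the set of all cells. The *strata* are the non-null cells of the common refinement of $\mathcal H$.

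The *profile* $c_\pi(x)$ is the accuracy of $\pi$ on the stratum of $x$. The accuracy of $\pi$ on a cell $S$ is thus $m_S(\pi)=\bar c_\pi(S)$.

> **Example 2.1 (Chest X-rays).** A model suggests diagnoses to radiologists. Each case has $p$ visible binary attributes, such as being over 65 or having a portable film. Radiologists sort cases by a few of these attributes and form a separate opinion of the model for each group. The analyst does not know which attributes they use, and takes $\mathcal H$ to be all decision trees of depth three.

**Assumption 2.1 (Data Generating Process).** A trial fixes models $\pi_1,\dots,\pi_K$ and assignment probabilities $p_1,\dots,p_K$. Each of $n$ independent patients is assigned an arm $D$ independently of $(X,Z)$. For an unknown $h^*\in\mathcal H$, an unknown $f_Y$ and independent noise $\epsilon_Y$,
$$\hat Z\sim\pi_D(\cdot\mid X,Z),\qquad M=m_{h^*(X)}(\pi_D),\qquad Y=f_Y(X,Z,M,\hat Z,\epsilon_Y).$$
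We observe $(D,X,Z,\hat Z,Y)$.

This is the structural causal model (SCM) of Zhang et al. (2026), with accuracy as the metric and randomized predictions allowed. The difference is that the performance $M$ is now hidden.

**Our Goal:** Let $g(x,z,a,m)=\mathbb E f_Y(x,z,m,a,\epsilon_Y)$ for $m\in[0,1]$. The mean outcome under a new model $\pi_e$ is
$$V(\pi_e)=\mathbb E\sum_a\pi_e(a\mid X,Z)\,g\big(X,Z,a,m_{h^*(X)}(\pi_e)\big).$$
Fix a range $I=[m_-,m_+]$ with $0<m_-<m_+<1$. A model is *admissible* if its accuracy on every cell lies in $I$. Its errors may otherwise fall anywhere. We want one trial, designed before $\pi_e$ is known, that evaluates any admissible $\pi_e$.

## 3 Structural Assumptions and Falsification Tests

We keep Assumptions 3.1, 3.2 and 3.4 of Zhang et al. (2026).

**Assumption 3.1 (Correctness, Monotonicity and Boundedness).** For all values of the arguments and all $a\ne z$:

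1. $f_Y(x,z,m,z,e)\ge f_Y(x,z,m',a,e)$.
2. $f_Y(x,z,m,z,e)$ is nondecreasing in $m$, and $f_Y(x,z,m,a,e)$ is nonincreasing in $m$.
3. $0\le f_Y\le1$.

Their optional assumption that deferral is neutral may be added without changing any result.

If trust jumps exactly at the accuracy of $\pi_e$, arms with nearby accuracies cannot determine its value. The next assumption excludes this. We use it to bound the width of our intervals, but not for their validity.

**Assumption 3.2 (Gradual Trust).** The function $g$ is $L$-Lipschitz in $m$, where $L\ge1$.

Our construction must also be able to display the accuracies that it is meant to evaluate.

**Assumption 3.3 (Programmable Arms).** There is $r>0$ with $I_{4r}\subseteq[0,1]$ such that every profile with values in $I_{4r}$ is realized by a known, deployable model with $\pi(a\mid x,z)\ge r$ for all $a,x,z$.

This holds for small $r$ when labels are available in advance, as in a reader study. It can also be met by adding noise to a costly reference predictor that is used only during the trial. Our lower bounds allow arbitrary arms. Throughout, $c$ and $C$ denote positive constants that depend only on $I$, $r$, $L$ and $|\mathcal Z|$.

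Monotonicity makes each candidate partition testable. For arms as in Assumption 3.3, define the signed outcome
$$\tilde Y=\frac{(2\cdot\mathbf 1\{\hat Z=Z\}-1)\,Y}{\pi_D(\hat Z\mid X,Z)}.$$

**Proposition 3.1 (Falsification of a Partition).** *Suppose Assumptions 2.1 and 3.1 hold. Let $S'$ be a cell of $h'$, let $E\subseteq S'$ have positive probability, and let $m_{S'}(\pi_i)\le m_{S'}(\pi_j)$. Then*
$$\mathbb E[\tilde Y\mid X\in E,D=i]>\mathbb E[\tilde Y\mid X\in E,D=j]$$
*implies $h^*\ne h'$.*

This is a weighted form of the monotonicity test of Zhang et al., aimed at the partition. We will show that with the right arms, sums of these comparisons are all that an optimal analysis needs in order to choose among partitions.

## 4 Limits of Partial Identification

Two quantities describe a pair of candidate subgroups: how much it matters if we confuse them, and how well a trial tells them apart.

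**Definition 4.1 (Stake and Visibility).** The *stake* of cells $S,S'$ is the total variation distance between $P(\cdot\mid S)$ and $P(\cdot\mid S')$,
$$\tau(S,S')=\max\{1-P(S\mid S'),\,1-P(S'\mid S)\}.$$
A *kernel* $k$ is a positive semidefinite matrix indexed by strata, with diagonal entries at most one. Viewing $G\sim N(0,k)$ as a random function of $x$, the *visibility* $\sigma_k$ is given by
$$\sigma_k^2(S,S')=\mathbb E\big(\bar G(S)-\bar G(S')\big)^2.$$

The accuracies of any model on $S$ and $S'$ differ by at most $\tau$. The visibility is a maximum mean discrepancy (Gretton et al., 2012), and $\sigma_k\le2\tau$ by the triangle inequality. For two partitions $h,h'$, we evaluate $\tau$ and $\sigma_k$ at the random pair $(h(X),h'(X))$.

**Definition 4.2 (Arm and Patient Complexity).** Let $\kappa^*$ be the infimum of the $\kappa>0$ for which some kernel satisfies
$$\max_{h,h'\in\mathcal H}\mathbb E\big[\tau\,\mathbf 1\{\sigma_k\le1/\kappa\}\big]\le\varepsilon.\tag{1}$$
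Let $\lambda^*$ be the infimum of the $\lambda>0$ for which some kernel satisfies
$$\max_{h,h'\in\mathcal H}\mathbb E\Big[\frac{\tau}{1+\lambda\sigma_k^2}\Big]\le\varepsilon.\tag{2}$$
We set
$$\mathsf K(\varepsilon)=\frac1\varepsilon+\kappa^*,\qquad \mathsf N(\varepsilon)=\frac1{\varepsilon^3}+\frac{\lambda^*}{\varepsilon}.$$

The identity kernel shows that both are finite. They depend only on $\mathcal H$, $\varepsilon$ and the law of $X$, so they can be computed before any outcome is collected. For fixed $\lambda$, condition (2) is convex in $k$.

> **Example 2.1 (continued).** Consider an elderly patient with a portable film. An arm with accuracy 0.80 on the elderly and 0.82 on portable films distinguishes these two subgroups only if trust changes between 0.80 and 0.82. If such gaps have typical length $\sigma$, it takes about $1/\sigma$ arms to cover the range where trust might change. It takes about $1/\sigma^2$ patients to detect the change. The kernel describes how the designer shares these gaps among all candidate pairs.

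Call a trial *$\delta$-accurate* if there are estimators with $\Pr(|\hat V(\pi_e)-V(\pi_e)|\le\delta)\ge3/4$ for every admissible $\pi_e$ and every SCM satisfying Assumptions 2.1, 3.1 and 3.2.

**Theorem 4.1 (Lower Bounds).** *For every $P$, $\mathcal H$ and $\varepsilon\in(0,1/2]$, every $c\varepsilon$-accurate trial has*
$$K\ge c\,\mathsf K(\varepsilon)\qquad\text{and}\qquad n\ge c\,\mathsf N(\varepsilon).$$
*Moreover, if $K<c\,\mathsf K(\varepsilon)$, then two SCMs satisfying these assumptions have identical observed laws, yet their values for some admissible $\pi_e$ differ by more than $2c\varepsilon$.*

Extra patients therefore cannot make up for missing arms. Nor can any falsification test, since the data are fully consistent with both SCMs.

**Tightness of Bounds.** The proof compares two SCMs at a time. An analyst faces all partitions at once, together with an arbitrary monotone response at every $x$. The next section shows that this costs only logarithmic factors.

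## 5 Trial Design and Estimation

Set $\kappa=\mathsf K(\varepsilon)$, $\lambda=\varepsilon\mathsf N(\varepsilon)$ and $B=\sqrt{2\log(300\kappa)}$. Since $\kappa>\kappa^*$ and $\lambda>\lambda^*$, some kernel satisfies (1) and some kernel satisfies (2). Let $k$ be their average, and write $\sigma=\sigma_k$.

Call a pair of cells *visible* if $\sigma>1/(2\kappa)$. For a visible pair, set $\eta=r\sigma/(4B)$. Its *grid* divides $I_{2r}$ into equal closed intervals with length in $[\eta/2,\eta]$. For a grid interval $J$, define the set of *crossing arms*
$$\mathcal U_J(S,S')=\big\{j:\ m_{S'}(\pi_j)\le\min J,\ \ \max J\le m_S(\pi_j)\le m_{S'}(\pi_j)+10\eta\big\}.$$
We also fix a *base grid* on $I_{2r}$, with equal lengths in $[r\varepsilon/2,r\varepsilon]$.

**Definition 5.1 (Gaussian Perturbation Trial).** Draw $K$ independent profiles
$$c_{\pi_j}(x)=t_j+\frac rB\,\mathrm{clip}_{[-B,B]}\,G_j(x),\qquad t_j\sim\mathrm{Unif}(I_{3r}),\quad G_j\sim N(0,k).$$
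Redraw them until the following conditions hold.

- (a) Every visible ordered pair and every interval $J$ of its grid have $|\mathcal U_J(S,S')|\ge K\eta/20$.
- (b) For every cell $S$, every base interval contains $m_S(\pi_j)$ for at least $Kr\varepsilon/4$ arms.

Assign patients uniformly to the resulting arms.

Once $\pi_e$ is available, we test each candidate $h'$ against each rival $h$, over the accuracies at which their difference matters for $\pi_e$.

**Definition 5.2 (Pseudo-Outcomes).** For $h,h'\in\mathcal H$ and a point $x$, let $S=h(x)$, $S'=h'(x)$ and $m'=m_{S'}(\pi_e)$. Set
$$W(x)=[m'-\tau,m'+\tau]\cap I_{2r},\qquad s(x)=\mathbf 1\{\sigma>1/(2\kappa)\}\,\frac{2\lambda\sigma^2}{1+2\lambda\sigma^2}.$$
Summing over the grid intervals of $(S,S')$ that meet $W(x)$, let
$$\alpha_j(x)=s(x)\sum_J\left(\frac{\mathbf 1\{j\in\mathcal U_J(S,S')\}}{|\mathcal U_J(S,S')|}-\frac{\mathbf 1\{j\in\mathcal U_J(S',S)\}}{|\mathcal U_J(S',S)|}\right),$$
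with $\alpha_j(x)=0$ if the pair is not visible. The test pseudo-outcome is $T^{h,h'}=K\alpha_D(X)\tilde Y$.

Next, let $\mathcal N^-(x)$ and $\mathcal N^+(x)$ be the arms whose accuracy on $S'$ lies in $[m'-2r\varepsilon,m']$ and $[m',m'+2r\varepsilon]$, respectively. Define
$$\psi_L^{h'}=\frac{K\,\mathbf 1\{D\in\mathcal N\}}{|\mathcal N|}\cdot\frac{\pi_e(\hat Z\mid X,Z)}{\pi_D(\hat Z\mid X,Z)}\,Y,$$
where $\mathcal N=\mathcal N^-(X)$ if $\hat Z=Z$ and $\mathcal N=\mathcal N^+(X)$ otherwise. Define $\psi_U^{h'}$ by exchanging $\mathcal N^-$ and $\mathcal N^+$.

Write $\mathbb E_n$ for the sample mean. A candidate $h'$ *survives* if $\mathbb E_nT^{h,h'}\le\varepsilon$ for all $h$. We report
$$\hat L(\pi_e)=\min_{h'\text{ survives}}\mathbb E_n\psi_L^{h'}-\varepsilon,\qquad \hat U(\pi_e)=\max_{h'\text{ survives}}\mathbb E_n\psi_U^{h'}+\varepsilon.$$
If no candidate survives, we report $[0,1]$ and regard the assumptions as falsified.

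**Theorem 5.1 (An Optimal Trial).** *Let $\varepsilon,\gamma\in(0,1/2]$, and suppose Assumptions 2.1, 3.1 and 3.3 hold. Let*
$$K\ge C\,\mathsf K(\varepsilon)\,B\log\big(|\mathcal C|\,\mathsf K(\varepsilon)\big),\qquad n\ge C\,\mathsf N(\varepsilon)\,B^2\log(|\mathcal H|/\gamma).$$
*Then each draw in Definition 5.1 is accepted with probability at least $1/2$. For any accepted arms and any admissible $\pi_e$, with probability at least $1-\gamma$,*
$$\hat L(\pi_e)\le V(\pi_e)\le\hat U(\pi_e).$$
*If Assumption 3.2 also holds, then $\hat U(\pi_e)-\hat L(\pi_e)\le C\varepsilon$ on the same event.*

Together, Theorems 4.1 and 5.1 determine both resources and show that there is no trade-off between them beyond logarithms. By a union bound, covering many updates chosen independently of the trial data adds only the logarithm of their number.

The procedure need not recover $h^*$, which is not identified where trust has no effect. It guarantees instead that every surviving partition gives nearly the right value.

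## 6 Worked Examples

We first bound the two complexities in every population at once. Say that $\mathcal C$ has *margin* $\rho\in(0,1]$ if there is a feature map $\phi$ with $\|\phi(x)\|\le1$ and the following property. For each cell $S$, some $\theta_0$ and some $\theta$ with $\|\theta\|\le1$ make $\langle\theta,\phi(x)\rangle-\theta_0$ at least $\rho$ on $S$ and at most $-\rho$ off $S$.

**Proposition 6.1 (Margins).** *If $\mathcal C$ has margin $\rho$, then $\mathsf K(\varepsilon)\le2/(\rho\varepsilon)$ and $\mathsf N(\varepsilon)\le2/(\rho^2\varepsilon^3)$ for every $P$.*

**Corollary 6.2 (Rules on Binary Features).** *Let the subgroups be defined from $p\ge2$ binary features, and fix $d\ge1$. For small $\varepsilon$, Table 1 gives the size of the smallest $\varepsilon$-accurate trial in the worst-case population, up to factors polylogarithmic in $p/\varepsilon$ and constants depending on $d$.*

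| Users' subgroups | Arms | Patients |
|---|---|---|
| Known | $1/\varepsilon$ | $1/\varepsilon^3$ |
| Leaves of a tree of depth at most $d$ | $\sqrt p/\varepsilon$ | $p/\varepsilon^3$ |
| Two sides of a threshold on a score with integer weights of squared norm at most $d$ | $\sqrt p/\varepsilon$ | $p/\varepsilon^3$ |
| Any partition determined by $d$ features | $p^{d/2}/\varepsilon$ | $p^d/\varepsilon^3$ |

*Table 1: Matching upper and lower bounds.*

Trees have order $p^d$ candidate leaves, yet for large $p$ the trial needs fewer arms than there are features. The last row differs from trees because users may pool several leaves into one track record, which makes their subgroups much harder to find.

The dependence of the patient count on $p$ cannot be avoided by a sequential design. In an *adaptive* trial, each patient's arm is any model chosen using the earlier data.

**Proposition 6.3 (Adaptive Trials).** *Let $\chi_1,\dots,\chi_q$ be $\pm1$-valued, mean-zero and orthonormal in $L^2(P)$. Suppose $\mathcal H$ contains the one-cell partition and the split by each $\chi_i$. For $\varepsilon\le1$, every $c\varepsilon$-accurate adaptive trial has $n\ge3q/\varepsilon^2$.*

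For uniform binary features, this gives order $p$ patients for trees and order $p^d$ for the last row. If $X$ has an atomless law and all two-cell partitions are candidates, it applies for every $q$. No finite trial then achieves error below a fixed constant.

## 7 Conclusion and Limitations

One trial can evaluate later models without knowing how users divide their patients, provided the candidate subgroups are restricted. The price is set by how well a kernel separates them. Our results also say how the models in a multi-arm trial should differ: their accuracies should vary randomly across the patient attributes that users might notice.

Several limitations remain. Our patient bounds differ by a factor that includes $\log|\mathcal H|$, which is substantial for very large classes, and the analysis enumerates $\mathcal H$. The lower bound on arms concerns guarantees that hold for every SCM given the arms. We do not claim it for guarantees averaged over a random choice of arms, and we do not characterize adaptive trials for general classes.

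We also assume known accuracies and programmable arms, and deliberately adding errors will not be acceptable in every setting. As in the SCM that we build on, patients are independent, labels are observed, and all users share one partition. Users with different hidden partitions are a natural next case.

---

## A Appendix Overview

- Appendix B proves Theorem 4.1 by constructing pairs of SCMs that a small trial cannot distinguish.
- Appendix C proves Proposition 3.1 and Theorem 5.1.
- Appendix D proves the results of Section 6.
- Appendix E discusses related work and the origins of our techniques.

## B Proof of Theorem 4.1

### B.1 Hard Instances

Let $u_x:[0,1]\to[0,1]$ be nondecreasing and 1-Lipschitz, and let it depend on $x$ only through its stratum. The SCM $(h,u)$ has $h^*=h$, uniform noise $\epsilon_Y$ on $[0,1]$, and
$$Y=\mathbf 1\big\{\epsilon_Y\le\tfrac12+\tfrac14u_X(M)\,\mathbf 1\{\hat Z=Z\}\big\}.$$
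It satisfies Assumptions 3.1 and 3.2, and deferral is neutral. Its value is
$$V(\pi)=\tfrac12+\tfrac14\,\mathbb E\big[c_\pi(X)\,u_X(m_{h(X)}(\pi))\big].\tag{3}$$
Two Bernoulli laws with means $a,b\in[1/2,3/4]$ have Kullback–Leibler divergence at most $\frac{16}3(a-b)^2$. The laws of the data under $(h,u)$ and $(h',u')$ therefore satisfy
$$\mathrm{KL}\le\frac n3\sum_jp_j\,\mathbb E\Big(u_X(m_{h(X)}(\pi_j))-u'_X(m_{h'(X)}(\pi_j))\Big)^2.\tag{4}$$

If $\mathrm{KL}\le1/4$, Pinsker's inequality puts these laws at total variation distance less than $1/2$. A $\delta$-accurate trial then forces the two values to be within $2\delta$, since otherwise the two success events would be disjoint.

Let $w=|I|/4$, and let $t$ be uniform on the middle half of $I$, which has length $2w$. We give four pairs of SCMs, each with a value gap of at least $m_-w\varepsilon/32$.

### B.2 The Terms $1/\varepsilon$ and $1/\varepsilon^3$

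Use one partition $h$ in both SCMs. Let $u_x(m)=m/2$, and let $\pi_e$ have constant profile $t$.

*Arms.* Let $\ell_x(m)$ be the distance from $m$ to $\{m_{h(x)}(\pi_j):j\le K\}$, and set $u'_x(m)=(m+\min\{\varepsilon,\ell_x(m)\})/2$. The observed laws are identical. If $K\le w/(2\varepsilon)$, then $\ell_x(t)\ge\varepsilon$ with probability at least $1/2$ for each $x$. By (3), some $t$ gives a gap of at least $m_-\varepsilon/16$.

*Patients.* Set $u'_x(m)=(m+(\varepsilon-|m-t|)_+)/2$. The gap is at least $m_-\varepsilon/8$ for every $t$. The average of (4) over $t$ is at most $n\varepsilon^3/(36w)$. If $n\le9w/\varepsilon^3$, some $t$ has $\mathrm{KL}\le1/4$.

### B.3 The Terms $\kappa^*$ and $\lambda^*/\varepsilon$

For two partitions, write $\Delta v(x)=\bar v(h(x))-\bar v(h'(x))$. The next lemma shows that a single new model can exploit the stakes of all pairs of cells together.

**Lemma B.1.** *For any $h,h'$ and any $s$ with values in $[0,1]$, there is a $\pm1$-valued function $\xi$ on strata with $\mathbb E[s\,(\Delta\xi)_+]\ge\mathbb E[s\tau]/4$.*

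*Proof.* Choose $h$ or $h'$ with equal probability, and give its cells independent uniform signs. Fix $x$, and let $S=h(x)$ and $S'=h'(x)$. If $h$ was chosen and $\xi_S$ is the sign of $S$, then
$$\mathbb E|\Delta\xi(x)|\ge\mathbb E[\xi_S\,\Delta\xi(x)]=1-P(S\mid S').$$
If $h'$ was chosen, the bound is $1-P(S'\mid S)$. Hence $\mathbb E|\Delta\xi(x)|\ge\tau/2$, and $\mathbb E(\Delta\xi(x))_+\ge\tau/4$ by symmetry. Multiply by $s(x)$, average over $x$, and choose a realization that attains at least the mean. ∎

Given $s$, take this $\xi$ and let $\pi_e$ have profile $t+w\xi$. It is admissible. Where $\Delta\xi(x)>0$, set
$$Q_t(x)=\big[m_{h'(x)}(\pi_e),\ m_{h(x)}(\pi_e)\big],$$
and let $Q_t(x)$ be empty elsewhere. Its length $\omega(x)=w(\Delta\xi(x))_+$ is at most $2w\tau$ and does not depend on $t$. Since $t$ only translates this interval, every measurable $A\subseteq\mathbb R$ satisfies
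$$\mathbb E_t|A\cap Q_t(x)|\le|A|\,\omega(x)/(2w).\tag{5}$$
Finally, let $J_j(x)$ be the interval between the accuracies of arm $j$ on $h(x)$ and on $h'(x)$.

*Arms.* Suppose $K<w\kappa^*$, and pick $\kappa\in[K/w,\kappa^*)$. The matrix $k=K^{-1}\sum_jc_{\pi_j}c_{\pi_j}^\top$ is a kernel, so (1) fails for some $h,h'$. Take $s=\mathbf 1\{\sigma_k\le1/\kappa\}$, so that $\mathbb E[s\tau]>\varepsilon$.

Let $A(x)=\bigcup_jJ_j(x)$. We have $\sigma_k^2=K^{-1}\sum_j|J_j|^2$. By Cauchy–Schwarz, $|A(x)|\le K\sigma_k\le w$ wherever $s(x)=1$. Define
$$u_x(m)=s(x)\,\big|(Q_t(x)\cap[0,m])\setminus A(x)\big|.$$
This function is constant on each $J_j(x)$, so $(h,u)$ and $(h',u)$ have identical observed laws. By (3), (5) and Lemma B.1, their gap averaged over $t$ is at least
$$\frac{m_-}4\,\mathbb E[s\omega/2]\ge\frac{m_-w\varepsilon}{32}.$$

*Patients.* Suppose $n<3\lambda^*/(4\varepsilon)$, and pick $\lambda\in[4n\varepsilon/3,\lambda^*)$. For the kernel $k=\sum_jp_jc_{\pi_j}c_{\pi_j}^\top$, some $h,h'$ have $F:=\mathbb E[\tau/(1+\lambda\sigma_k^2)]>\varepsilon$. Take
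$$s=\frac{\varepsilon/F}{1+\lambda\sigma_k^2},\qquad u_x(m)=s(x)\,|Q_t(x)\cap[0,m]|.$$
Then $\mathbb E[s\tau]=\varepsilon$ and $s\sigma_k^2\le1/\lambda$. For every $t$, the gap between $(h,u)$ and $(h',u)$ is at least $m_-\mathbb E[s\omega]/4\ge m_-w\varepsilon/16$.

By (5), $\mathbb E_t|J_j\cap Q_t|^2\le|J_j|^2\tau$. Since $\sigma_k^2=\sum_jp_j|J_j|^2$, inequality (4) gives
$$\mathbb E_t\mathrm{KL}\le\frac n3\,\mathbb E[s^2\tau\sigma_k^2]\le\frac{n\varepsilon}{3\lambda}\le\frac14.$$

Take $c=m_-w/100$. If $K<c\,\mathsf K(\varepsilon)$ or $n<c\,\mathsf N(\varepsilon)$, one of the corresponding constructions applies, and its gap exceeds $2c\varepsilon$. ∎

## C Proofs of Proposition 3.1 and Theorem 5.1

### C.1 Proof of Proposition 3.1

Define
$$\Gamma_x(m)=\mathbb E\Big[g(x,Z,Z,m)-\sum_{a\ne Z}g(x,Z,a,m)\ \Big|\ X=x\Big].$$
By Assumption 3.1, $\Gamma_x$ is nondecreasing. By Assumption 2.1 and inverse weighting,
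$$\mathbb E[\tilde Y\mid X=x,D=j]=\Gamma_x(m_{h^*(x)}(\pi_j)).\tag{6}$$
If $h^*=h'$, this is no larger for arm $i$ than for arm $j$ at each $x\in E$. Since $D$ is independent of $X$, averaging over $E$ proves the claim. ∎

For a closed interval $W$, write $\Gamma_x(W)$ for the increment of $\Gamma_x$ over $W$. It equals the conditional mean, given $X=x$, of the sum over $a$ of the absolute increments of $g(x,Z,a,\cdot)$ over $W$.

### C.2 The Arms Are Accepted

Fix a visible pair, and let $v=(r/B)\,\mathrm{clip}\,G$. Then
$$\bar v(S)-\bar v(S')=\frac rB(\sigma\zeta-e),$$
where $\zeta$ is standard normal and $e$ is the clipping error. Each $G(x)$ has variance at most one, so
$$\mathbb E|e|\le2\max_x\mathbb E(|G(x)|-B)_+\le2\exp(-B^2/2)=\frac1{150\kappa}.$$
Markov's inequality gives $\Pr(|e|>\sigma/2)\le4/150$. Also, $\Pr(1\le\zeta\le2)>0.135$. Thus $\bar v(S)-\bar v(S')\in[2\eta,10\eta]$ with probability at least $1/10$.

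On that event, the arm belongs to $\mathcal U_J(S,S')$ whenever
$$\max J-\bar v(S)\le t\le\min J-\bar v(S').$$
This interval lies in $I_{3r}$ and has length at least $\eta$, and the density of $t$ is at least one. Each arm is therefore a crossing arm with probability at least $\eta/10$. In the same way, its accuracy on a given cell falls in a given base interval with probability at least $r\varepsilon/2$.

Both probabilities are at least $c/(B\kappa)$, and conditions (a) and (b) involve at most $C|\mathcal C|^2B\kappa$ counts. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. For the stated $K$, a union bound shows that all conditions hold with probability at least $1/2$. We now fix accepted arms.

### C.3 Concentration

Because $k$ averages two kernels, $\sigma^2$ is at least half the squared visibility under either one. Conditions (1) and (2) therefore give, for all $h,h'$,
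$$\mathbb E[\tau(1-s)]\le2\varepsilon,\qquad \mathbb E\Big[\frac{\tau s^2}{\sigma^2}\Big]\le2\lambda\,\mathbb E\Big[\frac\tau{1+2\lambda\sigma^2}\Big]\le2\lambda\varepsilon.\tag{7}$$
Ratios are taken to be zero where $s=0$.

An arm is a crossing arm for at most 20 intervals of a given grid. Since $\eta\le\tau$, at most $6\tau/\eta$ grid intervals meet $W(x)$. Together with (a), this gives
$$\max_j|\alpha_j|\le\frac{400s}{K\eta},\qquad\sum_j|\alpha_j|\le\frac{12s\tau}\eta.$$
Using $|\tilde Y|\le1/r$, $s/\sigma\le\sqrt\lambda$ and (7), we obtain
$$|T^{h,h'}|\le CB\sqrt\lambda,\qquad \mathbb E(T^{h,h'})^2\le\frac K{r^2}\,\mathbb E\sum_j\alpha_j^2\le CB^2\lambda\varepsilon.$$
As $\lambda\ge1$, Bernstein's inequality bounds the probability that $\mathbb E_nT^{h,h'}$ deviates from its mean by more than $\varepsilon$ by
$$2\exp\Big(-\frac{cn\varepsilon}{B^2\lambda}\Big)=2\exp\Big(-\frac{cn}{B^2\mathsf N(\varepsilon)}\Big).$$

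The two intervals that define $\mathcal N^\pm$ each contain a base interval, so $|\mathcal N^\pm|\ge Kr\varepsilon/4$ by (b). Hence $0\le\psi_L^{h'}\le C/\varepsilon$. Its mean is
$$\mathbb E\psi_L^{h'}=\mathbb E\sum_a\pi_e(a\mid X,Z)\,\frac1{|\mathcal N_a|}\sum_{j\in\mathcal N_a}g\big(X,Z,a,m_{h^*(X)}(\pi_j)\big),\tag{8}$$
where $\mathcal N_a=\mathcal N^-(X)$ if $a=Z$ and $\mathcal N_a=\mathcal N^+(X)$ otherwise. This mean is at most one, so the variance is at most $C/\varepsilon$. A deviation above $\varepsilon$ has probability at most $2\exp(-cn\varepsilon^3)$. The same holds for $\psi_U^{h'}$.

For the stated $n$, all $|\mathcal H|^2+2|\mathcal H|$ sample means are thus within $\varepsilon$ of their expectations with probability at least $1-\gamma$. We work on this event.

### C.4 Validity

Take $h'=h^*$ and any $h$. On $S'$, the arms in $\mathcal U_J(S,S')$ have accuracy at most $\min J$, while those in $\mathcal U_J(S',S)$ have accuracy at least $\max J$. By (6), each interval contributes a nonpositive amount to $\mathbb ET^{h,h^*}$. So $h^*$ survives.

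With $h'=h^*$, equation (8) uses lower accuracies than that of $\pi_e$ for correct predictions, and higher accuracies for incorrect ones. Monotonicity gives $\mathbb E\psi_L^{h^*}\le V(\pi_e)$, and likewise $\mathbb E\psi_U^{h^*}\ge V(\pi_e)$. The reported interval therefore contains $V(\pi_e)$.

### C.5 Width

Let $h'$ be any survivor, and take the rival $h=h^*$. Now $S$ is the true cell. On $S$, the arms in $\mathcal U_J(S,S')$ have accuracy at least $\max J$, while those in $\mathcal U_J(S',S)$ have accuracy at most $\min J$. By (6), the interval $J$ contributes at least $s(x)\Gamma_x(J)$. The intervals cover $W(x)$, so
$$\mathbb E[s\,\Gamma_X(W)]\le\mathbb ET^{h^*,h'}\le2\varepsilon.$$
Assumption 3.2 gives $\Gamma_x(W)\le2|\mathcal Z|L\tau$. With the first part of (7), it follows that
$$\mathbb E\,\Gamma_X(W)\le(2+4|\mathcal Z|L)\,\varepsilon.\tag{9}$$

It remains to show that (9) controls the error from using $h'$. The true accuracy $m_S(\pi_e)$ lies in $I$ and is within $\tau$ of $m'$, so it lies in $W(x)$.

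For $j\in\mathcal N^\pm(x)$, put $\delta_j=m_S(\pi_j)-m_{S'}(\pi_j)$. The profile of arm $j$ varies by at most $2r$, so $|\delta_j|\le2r\tau$ and $m'+\delta_j\in W(x)$. Moreover, $m_S(\pi_j)$ is within $2r\varepsilon$ of $m'+\delta_j$. Comparing (8) with the definition of $V$ gives
$$|\mathbb E\psi_L^{h'}-V(\pi_e)|\le2rL\varepsilon+\mathbb E\,\Gamma_X(W)\le C\varepsilon.$$
The same bound holds for $\psi_U^{h'}$. Both reported endpoints are therefore within $C\varepsilon$ of $V(\pi_e)$. ∎

## D Proofs for Section 6

**Proof of Proposition 6.1.** Let $k$ be the Gram matrix of the stratum means of $\phi$. Order a pair of cells so that $P(S)\le P(S')$. The signed measure $\nu=P(\cdot\mid S)-P(\cdot\mid S')$ is nonnegative on $S$ and nonpositive off $S$. It has total mass zero and absolute mass $2\tau$. Using the separator of $S$,
$$\sigma_k=\Big\|\int\phi\,d\nu\Big\|\ge\int\big(\langle\theta,\phi\rangle-\theta_0\big)\,d\nu\ge2\rho\tau.$$
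Hence $\tau\mathbf 1\{\sigma_k\le1/\kappa\}\le1/(2\rho\kappa)$ and $\tau/(1+\lambda\sigma_k^2)\le1/(4\rho\sqrt\lambda)$. This gives $\kappa^*\le1/(2\rho\varepsilon)$ and $\lambda^*\le1/(4\rho\varepsilon)^2$. ∎

**Proof of Corollary 6.2.** For known subgroups, $\tau=0$ and $\kappa^*=\lambda^*=0$. Each cell can be treated separately when constructing arms, so the number of cells does not enter: constant profiles on an even grid of spacing at most $r\varepsilon/16$ already satisfy (b).

For the other rows, write the features as $x\in\{\pm1\}^p$. For fixed $d$, both $|\mathcal C|$ and $|\mathcal H|$ are polynomial in $p$.

*Upper bounds.* A leaf is the set where a sum of at most $d$ signed features is maximal. Distinct values of any integer-weighted score differ by at least two. Thus $\phi(x)=x/\sqrt p$ gives margin $(dp)^{-1/2}$ for trees and for scores.

For the last row, let $\phi$ list the $q=\sum_{j=1}^d\binom pj$ nonconstant multilinear monomials of degree at most $d$, divided by $\sqrt q$. The $\pm1$ indicator of a cell is a polynomial of degree at most $d$ whose squared coefficients sum to one. The margin is therefore $q^{-1/2}$. Apply Proposition 6.1 and Theorem 5.1.

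*Lower bounds.* Each class contains the splits by $q$ distinct monomials $\chi_1,\dots,\chi_q$, with $q=p$ for trees and scores. Let $\delta=16\varepsilon\le1/2$. Let $X$ be uniform on the cube with probability $\delta$, and the all-ones vector otherwise.

Given a kernel, let $\hat G_i$ be the coefficient of $G$ on $\chi_i$ under the uniform law. Bessel's inequality gives $\sum_i\mathbb E\hat G_i^2\le1$, so some $i\ne j$ have $\mathbb E(\hat G_i-\hat G_j)^2\le4/q$. For the cells $S_i=\{\chi_i=1\}$ and $S_j=\{\chi_j=1\}$,
$$\bar G(S_i)-\bar G(S_j)=\frac{\delta/2}{1-\delta/2}(\hat G_i-\hat G_j),\qquad\tau(S_i,S_j)=\frac{\delta/4}{1-\delta/2}.$$
On $S_i\cap S_j$, which has probability at least $1/2$, we thus have $\tau\ge4\varepsilon$ and $\sigma_k\le32\varepsilon/\sqrt q$. It follows that $\kappa^*\ge\sqrt q/(32\varepsilon)$ and $\lambda^*\ge q/(32\varepsilon)^2$. Apply Theorem 4.1. ∎

**Proof of Proposition 6.3.** Use the instances of Appendix B.1 with $u_x(m)=\varepsilon m$. Let $P_0$ be the law of the data under the one-cell partition, and $P_i$ the law under the split by $\chi_i$.

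For an arm $\pi$, the two values of $M$ differ by $\chi_i(x)\,\mathbb E[c_\pi\chi_i]$. Bessel's inequality gives $\sum_i(\mathbb E[c_\pi\chi_i])^2\le\operatorname{Var}(c_\pi)\le1/4$. Under $P_0$, the law of the chosen arms does not involve $i$. The chain rule therefore yields
$$\sum_i\mathrm{KL}(P_0\|P_i)\le n\varepsilon^2/12.$$
If $n<3q/\varepsilon^2$, some $i$ has $\mathrm{KL}\le1/4$. Give $\pi_e$ the profile $t+w\chi_i$, where $t$ is the midpoint of $I$. By (3), its two values differ by $\varepsilon w^2/4$, which exceeds $2c\varepsilon$ for $c=w^2/10$. ∎

## E Related Work

**Trust in decision support.** Bansal et al. (2019) study users' mental models of where an ML system errs, which motivates hidden subgroups. Raji and Liu (2025) and Wang and Baiocchi (2026) study how adaptation by users affects the trial of a given system. The closest works are Chen and Oberst (2025) and Zhang et al. (2026), whose estimand and assumptions we use. Both take the trial and the definition of performance as given.

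**Off-policy evaluation and interference.** Douglas et al. (2026) design logging policies for off-policy evaluation. Our setting adds an effect of the whole policy on the outcome of each action. Subgroup accuracy is an exposure mapping in the sense of Aronow and Samii (2017), and Sävje (2024) studies what remains estimable when such a mapping is wrong. Predicting outcomes under an untrialed model requires learning the part of the mapping that matters.

**Statistical queries and margins.** An arm acts like a statistical query on a hidden subgroup, answered through an unknown monotone function. The orthogonality arguments in Appendix D follow the idea of Blum et al. (1994). Margins and matrix factorizations also govern non-interactive locally private learning (Daniely and Feldman, 2019; Edmonds et al., 2020). There the response mechanism is known, whereas our lower bound on arms arises because it is not.

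**Estimation by testing.** The lower bounds use Le Cam's two-point method. Selection by pairwise tests goes back to Le Cam and Birgé (1983), and the use of orderings to learn an index under an unknown monotone link goes back to Han (1987). The new step is the crossing-arm statistic. It has nonpositive mean under the candidate partition, and under the true partition its mean controls the error that the candidate would cause.
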